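# From censored regression rank scores to tests with finite-sample level and optimal local power

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Censored data; finite-sample inference; multiplier bootstrap; quantile regression; rank score.

*MSC 2020:* Primary 62N03; secondary 62G08, 62G10.

*Abstract:* Sun and He introduced rank-score tests for censored quantile regression and proved that a model-based bootstrap calibrates them asymptotically under smoothness conditions. We show that the worst-case size of that bootstrap over the null hypothesis tends to one. We then construct critical values for the same statistics that control the level at every sample size, for every design, every null coefficient function and arbitrary conditionally independent censoring. At regular distributions these critical values are asymptotically exact, so no local power is lost. Finally, we give data-driven weights for which the test keeps its finite-sample level and attains the semiparametric power envelope against a prescribed shape of effect. This answers a question of Sun and He.

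## 1. INTRODUCTION

Quantile regression (Koenker & Bassett, 1978) allows a covariate to act differently on short and long survival times. When the linear model holds over a range of levels, its coefficients can be estimated from right-censored data by the sequential methods of Portnoy (2003), Peng & Huang (2008) and Peng (2012). Later work treats growing dimension (He et al., 2022) and efficient estimation (Lee, Sit & Xu, 2023).

Tests in quantile regression are often built from regression rank scores (Gutenbrunner & Jurečková, 1992). For uncensored data, Jacobson, Ham & Sherwood (2026) extend them to high dimensions, and Jiang & Wang (2026) combine finitely many levels in a minimax way. The work closest to ours is Sun & He (2022), who define rank scores for censored data. Their Theorems 1 and 2 give the null limits of two regional statistics and the consistency of a model-based bootstrap. They assume that the censoring distribution is smooth in the covariates and, for Portnoy's estimator, that no censoring occurs at low quantiles. They leave optimal weighting as an open problem.

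These guarantees are asymptotic. Chernozhukov, Hansen & Jansson (2009) obtain finite-sample inference for uncensored quantile regression, but they remove nuisance coefficients by projection, which is in general conservative even in the limit. Procedures that are valid in finite samples and also asymptotically exact are known for means and least squares coefficients (Romano & Wolf, 2000; Derumigny, Girard & Guyonvarch, 2025). We know of no such procedure for censored quantile regression, where both a coefficient function and the censoring mechanism are unknown.

This article makes four contributions.

1. We give critical values for the statistics of Sun and He that have level $\alpha$ at every sample size, with no regularity conditions (Theorem 1).
2. We show that these critical values are asymptotically exact at regular distributions. No smoothness in the covariates is needed. With the fit of Section 2.2, censoring may occur at arbitrarily low quantiles (Theorem 2).
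3. We construct a weighted test that has finite-sample level and attains the local power envelope (Theorem 3).
4. We show that the worst-case size of the model-based bootstrap tends to one (Proposition 1).

The main difficulty is that the remainder in the linear expansion of a rank-score statistic depends on unknown densities. We bound it by an observable quantity. This is possible because the censored rank score is a sum of terms that each involve the coefficient at only one level.

Several ingredients come from earlier work. Maximizing over a confidence set for a nuisance parameter is due to Berger & Boos (1994). Chaudhuri & Zivot (2011) combined it with an orthogonal score to avoid asymptotic loss in finite-dimensional models. Resampled quantiles with explicit remainders appear in Arlot, Blanchard & Roquain (2010). We estimate derivatives from perturbed estimating equations, as in Peng & Fine (2009), and approximate an efficient score by a growing set of moments, as in Newey (1988).

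Section 2 gives the method and the theorems. Section 3 gives the example in which the model-based bootstrap fails, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. METHODOLOGY AND MAIN RESULTS

### 2.1. Problem Setting

For $i=1,\dots,n$ we observe $Y_i=\min(T_i,C_i)$, $\Delta_i=\mathbb I(T_i\le C_i)$ and $X_i=(x_i,z_i)\in\mathbb R^p\times\mathbb R^q$. The first coordinate of $x_i$ is 1. Fix $\tau_U\in(0,1)$.

The null hypothesis $H_0$ says that $z_i$ has no effect up to level $\tau_U$. Precisely, given $\mathcal G=\sigma\{(X_j,C_j):j\le n\}$, the $T_i$ are independent, and for some function $\beta$,
$$\mathbb P\{T_i\le x_i^T\beta(\tau)\mid\mathcal G\}=\tau,\qquad 0<\tau\le\tau_U. \tag{1}$$
The covariates and censoring times are otherwise unrestricted. They may be deterministic, tied or dependent across subjects.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $H(u)=1/(1-u)$.

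### 2.2. Censored Regression Rank Scores

For $b\in\mathbb R^p$, let $N_i(b)=\Delta_i\mathbb I(Y_i\le x_i^Tb)$ and $L_i(b)=(1-\Delta_i)\mathbb I(Y_i\le x_i^Tb)$. Define
$$m_i(\tau)=H(\tau)\{\tau-N_i(\beta(\tau))\}-\int_0^\tau L_i(\beta(u))\,dH(u). \tag{2}$$
Then $(1-\tau)\{1+m_i(\tau)\}$ is the rank score of Sun and He at the true coefficients. In particular, it equals $1-(\tau-\tau_i)/(1-\tau_i)$ for an observation censored at level $\tau_i<\tau$.

Fix a grid $0<t_0<\dots<t_M=t_*\le\tau_U$. Put $\omega_k=H(t_{k+1})-H(t_k)$ for $k<M$ and $\omega_M=0$. A *path* is any sequence $\mathbf b=(b_0,\dots,b_M)$ in $\mathbb R^p$. Its centred scores and rank scores are
$$m_{ik}(\mathbf b)=H(t_k)\{t_k-N_i(b_k)\}-\sum_{j<k}\omega_jL_i(b_j),\qquad a_{ik}(\mathbf b)=(1-t_k)\{1+m_{ik}(\mathbf b)\}. \tag{3}$$

Let $A(b)=n^{-1}\sum_i x_iN_i(b)$, $B(b)=n^{-1}\sum_i x_iL_i(b)$ and $\bar x=n^{-1}\sum_i x_i$. Define the fit $\hat{\boldsymbol\beta}$ recursively by
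$$\hat\theta_k=t_k\bar x-(1-t_k)\sum_{j<k}\omega_jB(\hat\beta_j),\qquad \hat\beta_k\in\operatorname*{argmin}_b|A(b)-\hat\theta_k|. \tag{4}$$
This is a grid version of the self-consistency equation (Peng, 2012). Minimizers exist because $A$ takes finitely many values. They are selected by any fixed measurable rule.

### 2.3. Test Statistics

Let $\hat z_i$ be the least squares fit of $z_i$ on $x_i$, and let $Q_n=n^{-1}\sum_i(z_i-\hat z_i)(z_i-\hat z_i)^T$. For fitted rank scores $\hat a_{ik}$ and constants $\pi_k\ge0$, put
$$S_k=n^{-1/2}\sum_i(z_i-\hat z_i)\hat a_{ik},\qquad \Pi_1S=\sum_k\pi_kQ_n^{-1/2}S_k,\qquad \Pi_2S=\big(\pi_k^{1/2}Q_n^{-1/2}S_k\big)_k. \tag{5}$$
A generalized inverse is used if $Q_n$ is singular. The statistics of Sun and He are $\mathcal T_j=\|\Pi_jS\|^2$, $j=1,2$. In their case $\pi_k$ is the spacing of their grid at its points in the region $[\tau_a,\tau_b]$ of interest, and zero elsewhere.

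We compare these statistics with scores that are insensitive to the path. Use the first $n_0$ observations as a pilot sample. Let $\check A$ and $\check{\boldsymbol\beta}$ be the pilot versions of $A$ and $\hat{\boldsymbol\beta}$. For $h>0$ and the $j$th unit vector $\mathbf e_j$, let $b_{kj}$ minimize $|\check A(b)-\check A(\check\beta_k)-h\mathbf e_j|$.

For a function $\psi$ of the covariates, let $\hat P_{\psi k}$ have $j$th column
$$(n_0h)^{-1}\sum_{i\le n_0}\psi(X_i)\{N_i(b_{kj})-N_i(\check\beta_k)\}.$$
Define $\hat R_{\psi k}$ in the same way with $L_i$ in place of $N_i$. For a sequence $y=(y_0,\dots,y_M)$ in $\mathbb R^p$, set
$$(\hat{\mathcal L}_\psi y)_k=H(t_k)\hat P_{\psi k}y_k+\sum_{j<k}\omega_j\hat R_{\psi j}y_j. \tag{6}$$
For $\psi(X)=x$ we replace $\hat P_{\psi k}$ by the identity, so $\hat{\mathcal L}_x$ is block triangular and invertible. The *orthogonalized scores* are
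$$\zeta^\psi_{ik}(\mathbf b)=\psi(X_i)m_{ik}(\mathbf b)-\big[\hat{\mathcal L}_\psi\hat{\mathcal L}_x^{-1}\{x_im_{i\cdot}(\mathbf b)\}\big]_k. \tag{7}$$

A test is specified by a vector statistic $\hat S$, a function $\Gamma$, and weighted scores
$$\xi_i(\mathbf b)=n^{-1/2}\sum_kW_{ik}m_{ik}(\mathbf b),\qquad \hat\xi_i=\xi_i(\hat{\boldsymbol\beta}). \tag{8}$$
Here $\Gamma(y)=\|y\|$, or $\Gamma(y)=y$ for a one-sided scalar test. The vectors $W_{ik}$ have the dimension of $\hat S$. They vanish for $i\le n_0$ and depend only on the pilot sample and the covariates.

For $\mathcal T_j$ we take $\hat S=\Pi_jS$, $\Gamma=\|\cdot\|$ and
$$\xi_i(\mathbf b)=n^{-1/2}\Pi_j\big((1-t_k)\zeta^z_{ik}(\mathbf b)\big)_k,\qquad i>n_0.$$

### 2.4. Corrected Multiplier Bootstrap

Fix $\alpha\in(0,1)$ and $0<\eta<\alpha/4$. A maximum over an empty set is zero.

**Step 1: Bound the effect of early censoring.** Put
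$$\rho=n^{-1}\Big[\tfrac12\log\{2p(M+1)/\eta\}\max_l\sum_ix_{il}^2\Big]^{1/2}.$$
Let $\mathcal C$ be the set of $b$ such that $|t_0\bar x-A(b)-n^{-1}\sum_i\nu_ix_iL_i(b)|\le\rho$ for some $\nu\in[0,t_0]^n$. Put
$$e_i=\max_k\omega_k+t_0H(t_0)\max_{b\in\mathcal C}L_i(b).$$

**Step 2: Build a confidence band.** For $k=0,\dots,M$, put
$$r_k=\rho+n^{-1}\sum_i|x_i|e_i+\sum_{j<k}\omega_j\max_{b\in\mathcal B_j}|B(b)-B(\hat\beta_j)|,\qquad \mathcal B_k=\{b:|A(b)-\hat\theta_k|\le r_k\}.$$

**Step 3: Measure the variation of the scores over the band.** Put
$$\delta_{ik}(b)=n^{-1/2}\Big[H(t_k)W_{ik}\{N_i(b)-N_i(\hat\beta_k)\}+\omega_k\sum_{l>k}W_{il}\{L_i(b)-L_i(\hat\beta_k)\}\Big].$$
By (3),
$$\hat\xi_i-\xi_i(\mathbf b)=\sum_k\delta_{ik}(b_k). \tag{9}$$
For each coordinate $c$, put $w_{ic}=n^{-1/2}\sum_k|W_{ikc}|$ and
$$D_c=\sum_k\max_{b\in\mathcal B_k}\Big|\sum_i\delta_{ikc}(b)\Big|+\sum_iw_{ic}e_i,\qquad V_c=\sum_k\max_{b\in\mathcal B_k}\Big\{\sum_i\delta_{ikc}(b)^2\Big\}^{1/2}+\sum_iw_{ic}e_i.$$

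**Step 4: Resample.** Let $\varepsilon_i$ be independent symmetric signs, and let $\mathbb P_\varepsilon$ denote probability given the data. Put
$$\hat q(a)=\min\Big\{y:\mathbb P_\varepsilon\Big[\Gamma\Big(\sum_i\varepsilon_i\hat\xi_i\Big)>y\Big]\le a\Big\}.$$

**Step 5: Decide.** With $s=H(t_*)\eta^{-3/4}(\sum_i\|w_i\|^3)^{1/3}$, reject $H_0$ if
$$\Gamma(\hat S)>\hat q(\alpha-4\eta)+\Omega,\qquad \Omega=\Big\|\hat S-\sum_i\hat\xi_i\Big\|+\|D\|+\eta^{-1/2}\|V\|+5s. \tag{10}$$

*Remark 1.* No search over paths is required. Each optimization is over the $O(n^p)$ faces of the arrangement of hyperplanes $\{b:x_i^Tb=Y_i\}$, and membership in $\mathcal C$ is a linear feasibility problem on each face. If $\eta<\alpha/6$, one may replace $\hat q(\alpha-4\eta)$ by the empirical upper $(\alpha-6\eta)$-quantile of at least $\log(1/\eta)/(2\eta^2)$ draws. By Hoeffding's inequality this is at least $\hat q(\alpha-5\eta)$ with probability at least $1-\eta$, so Theorem 1, applied at $\alpha-\eta$, still gives level $\alpha$. For fixed $p$ and the tuning below, the procedure therefore takes polynomial time.

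### 2.5. Finite-Sample and Asymptotic Properties

**Theorem 1.** *Under $H_0$, for every $n$, grid, pilot size, statistic $\hat S$ and weights as in (8), the test (10) rejects with conditional probability at most $\alpha$ given $\mathcal G$.*

Theorem 1 also holds for a test that never rejects, so its value depends on the power results that follow. For these, fix $p$, $q$ and $t_*$, and take
$$\eta=\frac{\alpha}{7\log n},\qquad n_0=\lfloor n^{4/5}\rfloor,\qquad h=n^{-7/20},\qquad \max_k(t_{k+1}-t_k)\le n^{-1},\qquad M=O(n).$$
Let $F(\cdot|X)$ and $Q(\cdot|X)$ be the conditional distribution and quantile functions of $T$. The conditions below involve constants $K<\infty$ and $\bar\tau\in(t_*,1)$, and an interval $\mathcal U$.

(A1) The $(X_i,T_i,C_i)$ are i.i.d. from a fixed law satisfying $H_0$, with $T$ and $C$ independent given $X$. The vector $X$ is bounded.

(A2) On $\mathcal U$, $Q(u|X)$ has a positive derivative $1/f(u|X)$. With $\varphi(u)=\mathbb Ef(u|X)<\infty$, we have $K^{-1}\le f/\varphi\le K$ and $|\partial_u\log f|\le K/u$.

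(A3) On $\mathcal U$, $G(u|X)=\mathbb P\{C\le Q(u|X)\mid X\}$ has a derivative $g\le K$ with $|\partial_ug|\le K/u$. The matrix $\mathbb E[\{1-G(\bar\tau|X)\}XX^T]$ is positive definite.

(A4) One of the following holds.

- (a) The level $t_0$ is fixed, $\mathcal U=[t_0/2,\bar\tau]$ and $G(t_0|X)=0$. Put $t_-=t_0$.
- (b) We have $t_0=n^{-3/10}$, $\mathcal U=(0,\bar\tau]$ and $G(0+|X)=0$. Put $t_-=0$.

Case (a) corresponds to the setting of Sun and He, whose level $2\epsilon$ is our $t_0$. Case (b) allows censoring at all low levels, and the bound $K/u$ admits normal and logistic lower tails. In neither case need $G$ be continuous in $X$.

We consider two choices of fitted scores in (5).

- (i) The scores are $\hat a_{ik}=a_{ik}(\hat{\boldsymbol\beta})$.
- (ii) In case (a), the scores are those of Sun and He, under their conditions on the fit. That is, the fit is linearly interpolated from a coarse grid covering $[t_0,t_*]$, whose spacings above $t_0$ lie strictly between the orders $n^{-1/2}$ and $n^{-1/4}$. Uniformly on that grid, it is $\sqrt n$-consistent and satisfies the subgradient condition $\sum_ix_i(\hat a_{ik}-1+t_k)=o_p(\sqrt n)$. The coarse points in $[t_0,t_*]$, which include $t_0$, belong to our grid.

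**Theorem 2.** *Assume (A1)–(A4) and use (i) or (ii). Suppose that the measures with mass $\pi_k$ at $t_k$ are supported in $[\tau_a,\tau_b]\subset(t_-,t_*)$ and converge weakly to a nonzero finite measure $\pi$. Then there is a centred Gaussian process $\mathbb G$ such that*
$$\mathcal T_1\Rightarrow\Big\|\int\mathbb G\,d\pi\Big\|^2,\qquad \mathcal T_2\Rightarrow\int\|\mathbb G\|^2d\pi,$$
*and both limits are nondegenerate. If $c_j$ is the upper $\alpha$-quantile of the limit of $\mathcal T_j$, then*
$$\Omega\to_p0,\qquad \hat q(\alpha-4\eta)\to_p\sqrt{c_j}.$$
*Hence the rejection probability of (10) tends to $\alpha$. Under the null law and every contiguous sequence, (10) agrees with the test $\mathbb I(\mathcal T_j>c_j)$ with probability tending to one.*

Under these conditions, (10) therefore has the same local power as any consistent bootstrap for $\mathcal T_j$.

### 2.6. Optimal Weights

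Take $t_*=\tau_U$. Let $\gamma_1$ and $\gamma_2$ be Lipschitz functions with compact support in $(0,\bar\tau)$ and values in $\mathbb R^p$ and $\mathbb R^q$. Consider alternatives that keep the law of $(X,C)$ and the conditional independence, and give $T$ the conditional quantile function
$$Q(u|X)+n^{-1/2}\{x^T\gamma_1(u)+\vartheta z^T\gamma_2(u)\},\qquad\vartheta>0. \tag{11}$$
The user specifies the shape $\gamma_2$, which must not vanish identically on $(0,\tau_U]$. Both $\gamma_1$ and $\vartheta$ are unknown.

Enumerate all pairs $(\psi,\tau)$ in which $\psi$ is the indicator of a rectangle with rational corners and $\tau\in(0,\tau_U)$ is rational. Among the first $\lfloor\log n\rfloor$ pairs, keep those with $\tau\ge t_0$, and include their levels in the grid. Let $\zeta_i(\mathbf b)$ be the vector of the corresponding scores (7).

Let $m^+_{ik}$ be $m_{ik}(\check{\boldsymbol\beta})$ with each threshold $x_i^T\check\beta_j$ replaced by $x_i^T\check\beta_j+hz_i^T\gamma_2(t_j)$. Put
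$$\hat\Lambda_{\psi k}=(n_0h)^{-1}\sum_{i\le n_0}\psi(X_i)\{m_{ik}(\check{\boldsymbol\beta})-m^+_{ik}\},\qquad \hat\Sigma=n_0^{-1}\sum_{i\le n_0}\zeta_i(\check{\boldsymbol\beta})\zeta_i(\check{\boldsymbol\beta})^T.$$
Let $\hat d$ collect the values of $\hat\Lambda_\psi-\hat{\mathcal L}_\psi\hat{\mathcal L}_x^{-1}\hat\Lambda_x$ at the retained pairs. Apply (10) with
$$\xi_i(\mathbf b)=n^{-1/2}\hat d^{\,T}(\hat\Sigma+I/\log n)^{-1}\zeta_i(\mathbf b)\quad(i>n_0),\qquad \hat S=\sum_i\hat\xi_i,\qquad\Gamma(y)=y. \tag{12}$$

**Theorem 3.** *The test (12) has level $\alpha$ over all of $H_0$. Assume in addition (A1)–(A3), (A4)(b) and $G(\bar\tau|X)\le1-1/K$. Put*
$$\sigma_*^2=\inf_{\gamma_1}\mathbb E\int_0^{\tau_U}(1-u)^2(1-G)\big[\partial_u\{Hf\,(x^T\gamma_1+z^T\gamma_2)\}\big]^2du. \tag{13}$$
*Then $\sigma_*>0$, and for every $\gamma_1$ and $\vartheta>0$ the power of the test under (11) tends to*
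$$1-\Phi\{\Phi^{-1}(1-\alpha)-\vartheta\sigma_*\},$$
*where $\Phi$ is the standard normal distribution function. No sequence of tests whose size over $H_0$ is at most $\alpha+o(1)$ has a larger limiting power, even along a subsequence.*

## 3. AN EXAMPLE: WORST-CASE SIZE OF THE MODEL-BASED BOOTSTRAP

The model-based bootstrap samples from the fit interpolated on a grid with spacing much larger than $n^{-1/2}$. The variance of a rank-score statistic, however, depends on the conditional densities within $O(n^{-1/2})$ of each fitted quantile. These two scales can disagree.

**Proposition 1.** *Let $p=2$ and $q=1$. Use any sequence of grids allowed by Sun and He, and a region $[\tau_a,\tau_b]$ with $2\epsilon<\tau_a<\tau_b<\min(1-\epsilon,\tau_U)$. Consider the test that rejects when $\mathcal T_j$ exceeds the upper $\alpha$-quantile of its model-based bootstrap distribution. For $j=1,2$, the supremum of its rejection probability over $H_0$ tends to one. This holds even among i.i.d. uncensored laws with covariates in $[0,1]$.*

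The laws in the proof change with $n$, so the proposition does not contradict the theorems of Sun and He. It shows that their calibration cannot satisfy Theorem 1, even asymptotically.

## 4. CONCLUDING REMARKS

In censored quantile regression, finite-sample level over the entire null hypothesis can be achieved with no first-order loss of local power. This holds both for the existing rank-score statistics and relative to the best possible test against (11).

The power statements concern regular i.i.d. laws, fixed dimension and local alternatives. Our bounds on $\Omega$ decrease slowly, and we expect (10) to be quite conservative at moderate sample sizes. We report no simulations. By Theorem 2, dropping $\Omega$ leaves an asymptotically valid test at regular laws, which needs neither refitting in each bootstrap draw nor an estimate of the conditional censoring distribution. The smallest correction that preserves finite-sample level remains to be determined.

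## APPENDIX: PROOFS

Write $\beta_k=\beta(t_k)$ and $\boldsymbol\beta=(\beta_k)_k$. The notation $a\lesssim b$ means that $a$ is at most a fixed constant times $b$.

### A.1. Finite-Sample Level

**Lemma 1.** *Assume $H_0$. Let $F_i$ be the distribution function of $T_i$ given $\mathcal G$, and put $U_i=F_i(T_i)$, $c_i=F_i(C_i)$ and $m_i^\circ(u)=H(u)\mathbb I(U_i>u)-1$. Then $m_i(\tau)=m_i^\circ(\tau\wedge c_i)$ almost surely for each $\tau\le\tau_U$. In particular, $\mathbb E\{m_i(\tau)|\mathcal G\}=0$ and $-1\le m_i(\tau)\le H(\tau)-1$.*

*Proof.* For each $y$, the events $\{T_i\le y\}$ and $\{U_i\le F_i(y)\}$ agree almost surely. By (1), $\mathbb P(U_i\le u|\mathcal G)=u$ for $u\le\tau_U$.

If $c_i\ge\tau$, the integral in (2) vanishes and $N_i(\beta(\tau))=\mathbb I(U_i\le\tau)$. If $c_i<\tau$, the integral is $\mathbb I(U_i>c_i)\{H(\tau)-H(c_i)\}$ and $N_i(\beta(\tau))=\mathbb I(U_i\le c_i)$. Substitution gives the identity in both cases. ∎

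**Lemma 2.** *Let $\xi_i$ be independent centred vectors with $\|\xi_i\|\le\kappa_i$. Define $q(a)$ as in Step 4, with $\xi_i$ in place of $\hat\xi_i$. Let $0<\eta<1/4$, $0<a<1-\eta$ and $s=\eta^{-3/4}(\sum_i\kappa_i^3)^{1/3}$. Then*
$$\mathbb P\Big\{\Gamma\Big(\sum_i\xi_i\Big)>q(a)+5s\Big\}\le a+2\eta.$$

*Proof.* Assume $s>0$, since otherwise every $\xi_i$ is zero. Choose $y_0$ with
$$\mathbb P\Big\{\Gamma\Big(\sum_i\xi_i\Big)>y_0\Big\}\le a+\eta\le\mathbb P\Big\{\Gamma\Big(\sum_i\xi_i\Big)\ge y_0\Big\}.$$

Let $\chi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has third derivative $1/2,-1/2,1/2,0$ on $(0,1),(1,3),(3,4),(4,\infty)$. It increases to $\chi(4)=1$, and its first three derivatives are bounded by $1/2$.

If $\Gamma$ is the norm, put $\nu(y)=(\|y\|^2+s^2)^{1/2}$. Along any line traversed at unit speed, $|\nu'|\le1$, $\nu''=(1-\nu'^2)/\nu$ and $\nu'''=-3\nu'\nu''/\nu$. Hence $|\nu''|\le1/s$, $|\nu'\nu''|\le1/(2s)$ and $|\nu'''|\le3/(2s^2)$. If $\Gamma(y)=y$, put $\nu(y)=y$, which satisfies the same bounds.

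The function $\Xi(y)=\chi\{4+(\nu(y)-y_0)/s\}$ therefore has second and third directional derivatives bounded by $s^{-2}$ and $2s^{-3}$. It also satisfies
$$\mathbb I\{\Gamma(y)\ge y_0\}\le\Xi(y)\le\mathbb I\{\Gamma(y)>y_0-5s\}.$$

Put $\Psi=\mathbb E_\varepsilon\Xi(\sum_i\varepsilon_i\xi_i)$. The vectors $\xi_i$ and $\varepsilon_i\xi_i$ have the same first two moments. Replacing them one at a time and using Taylor's formula gives
$$\Big|\mathbb E\Psi-\mathbb E\,\Xi\Big(\sum_i\xi_i\Big)\Big|\le\sum_i\kappa_i^3/s^3=\eta^{9/4}<\eta/2.$$

Setting one $\xi_i$ to zero changes $\Psi$ by at most $\kappa_i^2/(2s^2)$, because averaging over $\varepsilon_i$ removes the linear term. The Efron–Stein inequality gives $\operatorname{var}\Psi\le\sum_i\kappa_i^4/(4s^4)\le\eta^3/4$.

By Chebyshev's inequality, with probability at least $1-\eta$ we have $\Psi>\mathbb E\Psi-\eta/2>a$. On that event $q(a)>y_0-5s$, and the result follows. ∎

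**Proof of Theorem 1.** Condition on $\mathcal G$. By Lemma 1, $(1-t_k)m_i(t_k)$ is centred and lies in an interval of length one. By Hoeffding's inequality, the event
$$\mathcal E=\Big\{\max_k\Big|n^{-1}\sum_i(1-t_k)x_im_i(t_k)\Big|\le\rho\Big\}$$
has probability at least $1-\eta$. Work on $\mathcal E$.

By (1), $L_i(\beta(u))$ is nondecreasing in $u$. Thus $(1-t_0)\int_0^{t_0}L_i(\beta(u))\,dH=\nu_iL_i(\beta_0)$ for some $\nu_i\in[0,t_0]$, and so $\beta_0\in\mathcal C$. The same monotonicity bounds the error of the Riemann sum in (3), giving
$$0\le m_{ik}(\boldsymbol\beta)-m_i(t_k)\le e_i. \tag{A.1}$$
Also,
$$A(\beta_k)-\hat\theta_k=-(1-t_k)\Big[n^{-1}\sum_ix_im_{ik}(\boldsymbol\beta)+\sum_{j<k}\omega_j\{B(\beta_j)-B(\hat\beta_j)\}\Big].$$
Induction now shows that $\beta_k\in\mathcal B_k$ for all $k$.

Put $\xi_i=n^{-1/2}\sum_kW_{ik}m_i(t_k)$. By (9), (A.1) and Minkowski's inequality, applied to each coordinate,
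$$\Big\|\sum_i(\hat\xi_i-\xi_i)\Big\|\le\|D\|,\qquad\sum_i\|\hat\xi_i-\xi_i\|^2\le\|V\|^2. \tag{A.2}$$
Chebyshev's inequality under $\mathbb P_\varepsilon$ then gives $q(\alpha-3\eta)\le\hat q(\alpha-4\eta)+\eta^{-1/2}\|V\|$. Since $\Gamma$ is 1-Lipschitz, rejection on $\mathcal E$ implies
$$\Gamma\Big(\sum_i\xi_i\Big)>q(\alpha-3\eta)+5s.$$

Given $\mathcal G$ and the pilot sample, the $\xi_i$ are independent and centred, with $\|\xi_i\|\le H(t_*)\|w_i\|$. By Lemma 2 the last event has probability at most $\alpha-\eta$. Adding $\mathbb P(\mathcal E^c)\le\eta$ completes the proof. ∎

### A.2. Asymptotic Exactness

Assume (A1)–(A4). Call a path *local* if $\max_k\varphi(t_k)|b_k-\beta_k|\le n^{-1/2}\log n$. We write $\tilde O(a_n)$ for $O_p(a_n\log^cn)$ with some fixed $c$. Such bounds are uniform over subjects, grid indices, local paths, and the $O(\log n)$ bounded functions $\psi$ in use. Note that $\rho\asymp(\log n/n)^{1/2}$.

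*Population expansions.* Let $u\in[t_0,t_*]$. Shift the threshold $Q(u|X)$ by an amount $y(X)$ with $\varphi(u)|y|\le r$, where $r/u$ is below a small constant. Put $\sigma=F(Q(u|X)+y\mid X)$. Then $\partial\sigma/\partial y=f(\sigma|X)$, and (A2) gives $f(\sigma|X)/f(u|X)=1+O(|\sigma-u|/u)$ for $\sigma\in[u/2,2u\wedge\bar\tau]$. Hence $\sigma-u=fy+O(r^2/u)$.

The conditional means of the indicators $N$ and $L$ therefore change, respectively, by
$$\begin{aligned}\int_u^\sigma\{1-G(t|X)\}\,dt&=(1-G)fy+O(r^2/u),\\ \int_u^\sigma(1-t)g(t|X)\,dt&=(1-u)gfy+O(r^2/u),\end{aligned}\tag{A.3}$$
where the functions on the right are evaluated at $u$.

With $\tilde f=f/\varphi$, define
$$J(u)=\mathbb E\{(1-G)\tilde fxx^T\},\quad P_\psi(u)=\mathbb E\{(1-G)\tilde f\psi x^T\}J^{-1},\quad R_\psi(u)=(1-u)\mathbb E\{g\tilde f\psi x^T\}J^{-1}.$$
These matrices and $J^{-1}$ are bounded and have derivatives of order $1/u$. Moreover $P_x=I$.

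Put $\mu(b)=\mathbb EA(b)$ and $v=\varphi(u)\{b-\beta(u)\}$. For every $b$,
$$v^T\{\mu(b)-\mu(\beta(u))\}\gtrsim|v|\min(|v|,u). \tag{A.4}$$
For small $|v|/u$ this follows from (A.3). It extends to all $v$ because $t\mapsto v^T\mu(\beta(u)+tv)$ is nondecreasing.

*Empirical expansions.* We use two maximal inequalities for a uniformly bounded VC-type class (van der Vaart & Wellner, 1996, Theorem 2.14.1; Chernozhukov, Chetverikov & Kato, 2014, Corollary 5.1). The expected supremum of the centred sample means is $O(n^{-1/2})$. If all second moments are at most $r$, with $r\ge n^{-1/2}$, it is $O\{(r\log n/n)^{1/2}\}$. Both apply to $\psi N(b)$, $\psi L(b)$, and their differences and absolute differences, since half-spaces in $(X,Y)$ form a VC class.

For a local path put $y_k=\varphi(t_k)J(t_k)(b_k-\beta_k)$. By (A.3) and the second inequality,
$$n^{-1}\sum_i\psi(X_i)\{N_i(b_k)-N_i(\beta_k)\}=P_\psi(t_k)y_k+\tilde O(n^{-7/10}). \tag{A.5}$$
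The same holds with $L_i$ and $R_\psi$. The remainder combines the orders $n^{-3/4}$ and $(nt_0)^{-1}$.

**Lemma 3.** *With probability tending to one, $\prod_k\mathcal B_k$ contains $\boldsymbol\beta$ and $\hat{\boldsymbol\beta}$ and consists of local paths. Moreover,*
$$\sum_ie_i=O_p(n^{2/5}),\qquad\max_k\Big|\sum_ix_im_{ik}(\hat{\boldsymbol\beta})\Big|=o_p(\sqrt n),\qquad\varphi(t_k)|\check\beta_k-\beta_k|=\tilde O(n^{-2/5}).$$

*Proof.* Work on the intersection of $\mathcal E$ with the event that $\sup_b|A-\mathbb EA|$, $\sup_b|B-\mathbb EB|$ and $t_0n^{-1}\sum_iL_i(\beta_0)$ are all at most $\rho$. The last quantity has mean $O(n^{-3/5})$ by (A3) and (A4), so this intersection has probability tending to one.

Let $b\in\mathcal C$ and $v=\varphi(t_0)(b-\beta_0)$. Since $\beta_0\in\mathcal C$ as well,
$$\Big|A(b)-A(\beta_0)+n^{-1}\sum_i\nu_ix_iL_i(b)\Big|\lesssim\rho.$$
A term $\nu_i(x_i^Tv)L_i(b)$ can be negative only if $x_i^Tv<0$, in which case $L_i(b)\le L_i(\beta_0)$. Multiplying by $v^T$ therefore gives $v^T\{\mu(b)-\mu(\beta_0)\}\lesssim|v|\rho$. By (A.4) and $\rho=o(t_0)$, we get $|v|\lesssim\rho$.

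It follows that $e_i\lesssim n^{-1}+t_0\mathbb I\{c_i\le t_0+K_1(\log n/n)^{1/2}\}$ for some constant $K_1$. In case (a), $G(t_0|X)=g(t_0|X)=0$, so this bound has mean $O(\log n/n)$. In case (b) it has mean $O(t_0^2)$. Thus $\sum_ie_i=O_p(n^{2/5})$, and $r_0\le2\rho$ with probability tending to one.

The set $\mathcal B_k$ contains $\beta_k$, and hence also the minimizer $\hat\beta_k$. Each $b\in\mathcal B_k$ has $|\mu(b)-\mu(\beta_k)|\le4r_k$. As long as $r_k/t_0$ is below a small constant, (A.4) and (A.3) give
$$\varphi(t_k)|b-\beta_k|\lesssim r_k,\qquad|B(b)-B(\hat\beta_k)|\le K_2r_k$$
for a constant $K_2$. Then $r_{k+1}\le(1+K_2\omega_k)r_k$. By induction, $r_k\le2\rho\exp\{K_2H(t_*)\}=o(t_0)$ for all $k$. So every path in the band is local.

The trial values $\beta_k+\{\varphi(t_k)J(t_k)\}^{-1}\{\hat\theta_k-A(\beta_k)\}$ form a local path. By (A.5), the minimum in (4) is $\tilde O(n^{-7/10})$. This proves the bound on $\sum_ix_im_{ik}(\hat{\boldsymbol\beta})$.

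Finally, apply the same band argument to the pilot sample. Its radius $\rho_0\asymp n^{-2/5}(\log n)^{1/2}$ satisfies $n^{-3/5}\ll\rho_0\ll t_0$, as the argument requires. This gives the last claim. ∎

The first maximal inequality, (A.1) and (A.3) also give
$$\sum_{i\le n_0}|m_{ik}(\mathbf b)-m_i(t_k)|=\tilde O(n^{2/5}) \tag{A.6}$$
for local paths and for $\mathbf b=\check{\boldsymbol\beta}$.

On bounded measurable functions, define the population versions of (6) and (7):
$$(\mathcal L_\psi y)(\tau)=H(\tau)P_\psi(\tau)y(\tau)+\int_{t_-}^\tau R_\psi y\,dH,\qquad Z_i^\psi=\psi(X_i)m_i-\mathcal L_\psi\mathcal L_x^{-1}(x_im_i).$$
The Volterra operator $\mathcal L_x$ has a bounded inverse in the supremum norm.

**Lemma 4.** *We have $\hat P_{\psi k}-P_\psi(t_k)=\tilde O(n^{-1/20})$ and $\hat R_{\psi k}-R_\psi(t_k)=\tilde O(n^{-1/20})$. For local paths,*
$$n^{-1/2}\sum_{i>n_0}\{\zeta^\psi_{ik}(\mathbf b)-\zeta^\psi_{ik}(\boldsymbol\beta)\}=\tilde O(n^{-1/20}). \tag{A.7}$$
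*Further, let $\zeta_i$ be any vector of scores (7), and let $Z_i$ be the vector of the corresponding $Z_i^\psi(t_k)$. Suppose that $\xi_i(\mathbf b)=n^{-1/2}\mathsf M\zeta_i(\mathbf b)$ for $i>n_0$, where the matrix $\mathsf M$ depends only on the covariates and the pilot sample, and $\sum_c(\sum_j|\mathsf M_{cj}|)^2=\tilde O(1)$. Then $\|D\|+\eta^{-1/2}\|V\|+s=o_p(1)$, and*
$$\Big\|\sum_{i>n_0}(\hat\xi_i-n^{-1/2}\mathsf MZ_i)\Big\|^2+\sum_{i>n_0}\|\hat\xi_i-n^{-1/2}\mathsf MZ_i\|^2=o_p(1). \tag{A.8}$$

*Proof.* *Derivatives.* Note that $h^2/t_0=O(n^{-2/5})$. The trial value $\beta_k+h(\varphi J)^{-1}\mathbf e_j$ shows that the minimum defining $b_{kj}$ is $\tilde O(n^{-2/5})$. Hence $\mu(b_{kj})-\mu(\beta_k)=h\mathbf e_j+\tilde O(n^{-2/5})$. Since $h=o(t_0)$, (A.4) and then (A.3) yield
$$\varphi(t_k)J(t_k)(b_{kj}-\beta_k)=h\mathbf e_j+\tilde O(n^{-2/5}).$$
Apply (A.3) and the first maximal inequality to the sums defining $\hat P$ and $\hat R$, and divide by $h$. This gives the stated rates. By the discrete Gronwall inequality, $\hat{\mathcal L}_\psi$ and $\hat{\mathcal L}_x^{-1}$ have bounded absolute row sums with probability tending to one.

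*Orthogonality.* By (A.5), (A.6) and these rates,
$$n^{-1}\sum_{i>n_0}\psi(X_i)\{m_{i\cdot}(\mathbf b)-m_{i\cdot}(\boldsymbol\beta)\}=-\hat{\mathcal L}_\psi y+\tilde O(n^{-11/20}).$$
The leading terms cancel in (7), which proves (A.7).

*The correction.* First take a single scalar score, $\xi_i(\mathbf b)=n^{-1/2}\zeta^\psi_{il}(\mathbf b)$. Then $\sum_k\max_i|W_{ik}|=O_p(1)$. Hence $w_i=O_p(n^{-1/2})$ and $\sum_iw_ie_i=O_p(n^{-1/10})$.

In (9) the value at each level can be chosen separately, and $\hat\beta_k\in\mathcal B_k$ contributes zero. Treating positive and negative contributions in turn gives
$$\sum_k\max_{b\in\mathcal B_k}\Big|\sum_i\delta_{ik}(b)\Big|\le2\sup_{\mathbf b\in\prod_k\mathcal B_k}\Big|\sum_i\{\hat\xi_i-\xi_i(\mathbf b)\}\Big|.$$
By Lemma 3 and (A.7), $D=\tilde O(n^{-1/20})$. At each level, the indicators of two local paths differ for $\tilde O(n^{1/2})$ subjects. So the first sum in $V$ is $\tilde O(n^{-1/4})$, and $V=\tilde O(n^{-1/10})$.

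Each of $D_c$, $V_c$ and $w_{ic}$ is a seminorm of the weights. For general $\mathsf M$ we therefore get $\|D\|+\|V\|=\tilde O(n^{-1/20})$ and $s=\tilde O(n^{-1/6})$.

*The linear representation.* The function $\mathcal L_x^{-1}(x_im_i)$ is uniformly bounded. By its defining equation it also has uniformly bounded variation. On this function, replacing the integral in $\mathcal L_\psi$ or $\mathcal L_x$ by the grid sum costs $O\{(nt_0)^{-1}+t_0-t_-\}$. Replacing $P,R$ by their estimates costs $\tilde O(n^{-1/20})$.

Since $\hat{\mathcal L}_x^{-1}$ is bounded, the score (7) with the values $m_i(t_k)$ in place of $m_{ik}(\mathbf b)$ differs from $Z_i^\psi(t_k)$ by $\tilde O(n^{-1/20})$. Thus, with $\xi_i$ as in (A.2),
$$\max_{i>n_0}\|\xi_i-n^{-1/2}\mathsf MZ_i\|=\tilde O(n^{-11/20}).$$
These differences are independent and centred given $\mathcal G$ and the pilot sample. Conditional Chebyshev's inequality and (A.2) give (A.8). ∎

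**Proof of Theorem 2.** We first show that there is a path $\mathbf b$, local with probability tending to one, such that uniformly for $t_k\le\tau_b$,
$$\sum_i|\hat a_{ik}-a_{ik}(\mathbf b)|=o_p(\sqrt n),\qquad\sum_ix_im_{ik}(\mathbf b)=o_p(\sqrt n). \tag{A.9}$$
For choice (i) this is Lemma 3.

For choice (ii), let $b_k$ be the interpolated fit at $t_k$. By (A2), $\beta'$ is Lipschitz on the relevant range, so the interpolation error is $o(n^{-1/2})$ and $\max_k|b_k-\beta_k|=O_p(n^{-1/2})$. The coarse spacing is of larger order than $n^{-1/2}$, so all fitted quantile curves are increasing with probability tending to one.

On that event $\hat a_{ik}=a_{ik}(\mathbf b)+O(n^{-1})$, with two kinds of exception. The first consists of uncensored observations on the fitted hyperplane, which number at most $p$ almost surely. The second consists of censored observations with $Y_i\le x_i^Tb_0$, which number $\tilde O(1)$ because $G(t_0|X)=g(t_0|X)=0$. This proves the first part of (A.9), and the second part at the coarse points.

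To pass between coarse points, use (A.1) and (A.5):
$$n^{-1/2}\sum_ix_im_{ik}(\mathbf b)=n^{-1/2}\sum_ix_im_i(t_k)-\sqrt nH(t_k)y_k-\sqrt n\sum_{j<k}\omega_jR_x(t_j)y_j+o_p(1).$$
The process $m_i$ is a difference of bounded monotone processes that are continuous in mean square. Hence $\{Xm(\tau)\}$ has polynomial bracketing numbers and is Donsker, with a continuous limit. Between adjacent coarse points, the first and third terms therefore vary by $o_p(1)$. The second term is within $o_p(1)$ of its linear interpolant, because $H\varphi J$ is Lipschitz and the fit is itself interpolated. This completes (A.9).

Since $\sum_i(z_i-\hat z_i)=0$ and the operators in (7) are triangular, (A.9) gives
$$S_k=(1-t_k)n^{-1/2}\sum_{i\le n}\zeta^z_{ik}(\mathbf b)+o_p(1)$$
uniformly for $t_k\le\tau_b$. The pilot terms contribute $\tilde O(n^{-1/10})$, by (A.6) and Hoeffding's inequality. In the remaining terms, (A.7) lets us replace $\mathbf b$ by $\hat{\boldsymbol\beta}$. Hence $\|\hat S-\sum_i\hat\xi_i\|=o_p(1)$. Both $\Pi_1$ and $\Pi_2$ satisfy the condition on $\mathsf M$ in Lemma 4, so $\Omega=o_p(1)$.

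The process $Z_i^z$ is a bounded linear image of $X_im_i$, and it is continuous in mean square on $[\tau_a,\tau_b]$. Let $Q_\infty$ be the limit of $Q_n$. Let $\mathbb G$ be the centred Gaussian process with the covariance of $(1-\tau)Q_\infty^{-1/2}Z^z(\tau)$. The Donsker property and (A.8) give the stated limits of $\mathcal T_1$ and $\mathcal T_2$.

For a Donsker class, the centred process multiplied by independent signs converges, conditionally in probability, to the same limit (van der Vaart & Wellner, 1996, Theorem 2.9.6). By the second term in (A.8), $\|\sum_i\varepsilon_i\hat\xi_i\|^2$ therefore has the same conditional limit as $\mathcal T_j$.

It remains to check nondegeneracy. The process $m^\circ$ is a martingale with variance $H-1$. By Lemma 1, for square-integrable $\kappa$,
$$\mathbb E\Big\|\int\kappa(u,X)\,dm(u)\Big\|^2=\mathbb E\int(1-G)\|\kappa\|^2dH. \tag{A.10}$$
The variable $\int(1-\tau)Z^z\,d\pi$ is such an integral, with $\kappa(u,X)=\bar\pi(u)z-\mathsf N(u)x$. Here $\bar\pi(u)=\int_{[u,1)}(1-\tau)\,d\pi$ and $\mathsf N(u)$ is a nonrandom matrix. Since $\bar\pi(u)>0$ for $u<\tau_a$, (A3) shows that (A.10) is positive. So the limit of $\mathcal T_1$ is nonzero, and by the Cauchy–Schwarz inequality so is that of $\mathcal T_2$.

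Both limits are weighted sums of independent chi-squares, so their distribution functions are continuous and strictly increasing on $(0,\infty)$. The bootstrap quantiles therefore converge. The event on which the two tests disagree has null probability tending to zero, and contiguity gives the last assertion. ∎

### A.3. Optimality

**Proof of Theorem 3.** The level follows from Theorem 1. Represent $T=Q(U|X)$ with $U$ uniform and independent of $(X,C)$. Write $c=F(C|X)$ and $O=(X,Y,\Delta)$.

*Step 1: Local likelihoods.* Let $v(u,X)=x^T\gamma_1(u)+\vartheta z^T\gamma_2(u)$, now allowing $\vartheta=0$. The law (11) is obtained by replacing $U$ with $\sigma_n(U)$. Here $\sigma_n(u)=F\{Q(u|X)+n^{-1/2}v\mid X\}$ on the support of $v$, and $\sigma_n(u)=u$ elsewhere.

By (A2), $\sqrt n(\sigma_n'-1)\to\partial_u(fv)$ boundedly and almost everywhere. For large $n$, $\sigma_n$ is therefore an increasing bijection, and it and its inverse have Lipschitz constants tending to one. Composition with $\sigma_n^{-1}$ tends strongly to the identity in $L^2$, as one sees by approximating with continuous functions. Hence $\sigma_n(U)$ has conditional density $1+n^{-1/2}s_n$, where the $s_n$ are uniformly bounded and $s_n\to s_v=-\partial_u(fv)$ in $L^2$.

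The likelihood ratio of one observation is $1+n^{-1/2}\mathbb E(s_n|O)$. Expanding its logarithm gives local asymptotic normality, and hence contiguity, with score $\mathbb E(s_v|O)$.

*Step 2: The relevant Hilbert space.* Let $\mathcal M$ be the closed span in $L^2$ of the variables $\psi(X)m(\tau)$, with $\psi$ bounded and $\tau\le\tau_U$. By (A.10), each $\ell\in\mathcal M$ has the form $\int_0^{\tau_U}\kappa\,dm$. Put $\lambda_\ell(\tau,X)=\int_0^\tau\kappa\,dH$. Then
$$\mathbb E\ell^2=\mathbb E\int_0^{\tau_U}(1-u)^2(1-G)(\partial_u\lambda_\ell)^2du,\qquad\mathbb E\{\ell\,m(\tau)|X\}=(\mathcal K\lambda_\ell)(\tau), \tag{A.11}$$
where
$$(\mathcal K\lambda)(\tau)=\mathbb E\{\lambda(\tau\wedge c,X)|X\}=\{1-G(\tau|X)\}\lambda(\tau,X)+\int_0^\tau\lambda g\,du.$$
Since $1-G\ge1/K$, the norm in (A.11) is equivalent to $\{\mathbb E\int(\partial_u\lambda_\ell)^2du\}^{1/2}$. By Gronwall's inequality, $\mathcal K$ is injective on functions that are bounded in $u$.

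Split $s_v=s^{(1)}+s^{(2)}$, where $s^{(1)}=\mathbb E(s_v|X,U\wedge\tau_U)$. The first part lies in the closed span of the variables $\psi(X)m^\circ(\tau)$. Direct calculation gives $\mathbb E\{m^\circ(\tau)|O\}=m(\tau)$. Hence $\ell_v=\mathbb E(s^{(1)}|O)$ lies in $\mathcal M$.

The second part is supported on $U>\tau_U$ and has conditional mean zero given $X$. Since $m(\tau)$ is almost surely a function of $(X,C,U\wedge\tau_U)$, the variable $\mathbb E(s^{(2)}|O)$ is orthogonal to $\mathcal M$.

Finally, $\mathbb E\{s_vm^\circ(\tau)|X\}=(Hfv)(\tau)$. Lemma 1 and the injectivity of $\mathcal K$ then give $\lambda_{\ell_v}=Hfv$.

*Step 3: The orthogonalized scores span the complement of the nuisance scores.* Let $\mathcal N$ be the closure of $\{\ell_{x^T\gamma_1}\}$. Let $\mathcal Z$ be the closed span of the $Z^\psi(\tau)$ over all pairs enumerated in Section 2.6. We claim that $\mathcal Z$ is the orthogonal complement of $\mathcal N$ in $\mathcal M$.

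For bounded $y$, put $\lambda^y=H\tilde fx^TJ^{-1}y$. The definitions give $\mathbb E(\psi\mathcal K\lambda^y)=\mathcal L_\psi y$. Therefore, for $\ell\in\mathcal M$,
$$\mathbb E\{\ell Z^\psi(\tau)\}=\mathbb E\{\psi\,\mathcal K(\lambda_\ell-\lambda^y)(\tau)\},\qquad y=\mathcal L_x^{-1}\mathbb E(x\mathcal K\lambda_\ell). \tag{A.12}$$
If $\ell=\ell_{x^T\gamma_1}$, then $y=\varphi J\gamma_1$ and $\lambda_\ell=\lambda^y$. Thus $\mathcal N\perp\mathcal Z$.

Conversely, let $\ell\in\mathcal M$ be orthogonal to $\mathcal Z$. The rectangles determine conditional expectations given $X$, and the functions in (A.12) are continuous in $\tau>0$. Hence $\mathcal K(\lambda_\ell-\lambda^y)=0$, and so $\lambda_\ell=Hfx^T\gamma$ for a nonrandom function $\gamma$. The identity $\gamma=\{\mathbb E(Hfxx^T)\}^{-1}\mathbb E(x\lambda_\ell)$ shows that $\gamma$ is absolutely continuous, with square-integrable derivative, on every $[a,\tau_U]$ with $a>0$.

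Let $\chi_a$ equal zero on $[0,a]$, equal one above $2a$, and be linear in between. Since $\lambda_\ell(u)^2\le u\int_0^u(\partial_u\lambda_\ell)^2$,
$$\mathbb E\int\big[\partial_u\{(1-\chi_a)\lambda_\ell\}\big]^2du\lesssim\mathbb E\int_0^{2a}(\partial_u\lambda_\ell)^2du\to0\qquad(a\to0).$$
Each $\chi_a\gamma$ can be approximated, together with its derivative, in $L^2$ by Lipschitz functions that vanish on $[0,a]$. These extend to functions with compact support in $(0,\bar\tau)$. As $Hf$ is uniformly Lipschitz on $[a,\tau_U]$, we conclude that $\ell\in\mathcal N$. This proves the claim.

Let $\ell_*$ be the projection of $\ell_{z^T\gamma_2}$ on $\mathcal Z$. By (A.11) and (13), $\mathbb E\ell_*^2=\sigma_*^2$. If $\sigma_*=0$, the preceding argument gives $z^T\gamma_2(u)=x^T\gamma(u)$ almost surely for all $u\le\tau_U$. This contradicts (A3), so $\sigma_*>0$.

*Step 4: Upper bound.* Start from any sequence (11) with $\vartheta=0$. Add to its density of $U$ a term $n^{-1/2}\kappa(u,X)$, where $\kappa$ is bounded, integrates to zero in $u$, and vanishes for $u\le\tau_U+a$ for some $a>0$. For large $n$ the resulting law still satisfies $H_0$.

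Such functions $\kappa$ are dense among all possible parts $s^{(2)}$. Thus, for every $a'>0$, there is a null sequence whose score is within $L^2$ distance $\vartheta\sigma_*+a'$ of the score of (11). By Step 1, the log likelihood ratio of the two sequences is asymptotically normal, with that distance as its standard deviation. The Neyman–Pearson lemma bounds the upper limit of the power by $1-\Phi\{\Phi^{-1}(1-\alpha)-\vartheta\sigma_*-a'\}$. Let $a'\to0$.

*Step 5: Attainment.* Work under the fixed null law. Let $Z$ collect the population scores at the retained pairs, and put $\Sigma=\mathbb EZZ^T$ and $d=\mathbb E(\ell_*Z)$.

The last part of the proof of Lemma 4, (A.6) and Hoeffding's inequality give $\hat\Sigma-\Sigma=\tilde O(n^{-1/20})$. Since $\varphi$ is bounded on the support of $\gamma_2$, (A.3) applies to the shifted thresholds in $m^+_{ik}$. As in the derivative step of Lemma 4, it gives
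$$\hat\Lambda_{\psi k}=\mathbb E\{\psi\,\mathcal K(Hfz^T\gamma_2)(t_k)\}+\tilde O(n^{-1/20}).$$
These limits are uniformly Lipschitz in the level. The Riemann-sum comparison in Lemma 4 and (A.12) then yield $\hat d-d=\tilde O(n^{-1/20})$.

Both the dimension and the norms of the regularized inverses are at most $\log n$. So the coefficient vector in (12) is within $\tilde O(n^{-1/20})$ of $\mathbf c_n=(\Sigma+I/\log n)^{-1}d$.

The vector $\mathbf c_n$ minimizes $\mathbb E(\ell_*-\mathbf c^TZ)^2+\|\mathbf c\|^2/\log n$. Every fixed finite combination of the enumerated scores is available for large $n$, and $\ell_*\in\mathcal Z$. Hence this minimum tends to zero. Lemma 4 now gives
$$\Omega=o_p(1),\qquad\hat S=n^{-1/2}\sum_{i\le n}\ell_*(O_i)+o_p(1),\qquad\hat q(\alpha-4\eta)\to_p\sigma_*\Phi^{-1}(1-\alpha).$$
These statements persist under (11) by contiguity. The covariance of $\ell_*$ with the score of (11) is $\vartheta\sigma_*^2$. By Le Cam's third lemma, $\hat S\Rightarrow N(\vartheta\sigma_*^2,\sigma_*^2)$ under (11), which gives the stated power. ∎

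### A.4. The Example

**Proof of Proposition 1.** Fix a small $\delta>0$. Let $x=(1,w)$, where $w$ takes the values $0,\delta,1$ with probabilities $(1-\delta^{3/2})/2$, $(1-\delta^{3/2})/2$ and $\delta^{3/2}$. Let $z=\mathbb I(w=\delta)$, and let there be no censoring. The fit is then the ordinary regression quantile. The estimated censoring distribution has no finite mass, so the bootstrap samples are also uncensored.

Choose $v_n$ with $\sqrt nv_n\to\infty$ and $v_n$ of smaller order than the minimum grid spacing.

*An expansion.* Suppose that $T_i=x_i^T\beta_n(U_i)$, with independent uniform $U_i$ and nondecreasing quantile curves. Suppose also that $\beta_n(\tau+u)-\beta_n(\tau)=u\{b+o(1)\}$, uniformly over $|u|\le v_n$ and a set of grid levels $\tau$, where $x^Tb>0$ at the three design points.

The empirical processes of the $U_i$ at these three points are tight and asymptotically equicontinuous. Therefore, uniformly over those $\tau$ and over bounded $y$,
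$$\begin{aligned}&n^{-1/2}\sum_iX_i\big[\tau-\mathbb I\{T_i\le x_i^T(\beta_n(\tau)+n^{-1/2}y)\}\big]\\&\qquad=n^{-1/2}\sum_iX_i\{\tau-\mathbb I(U_i\le\tau)\}-\mathbb E\Big(\frac{Xx^T}{x^Tb}\Big)y+o_p(1).\end{aligned}$$
The $x$-coordinates of this expansion and the convexity of the check loss show that the regression quantiles are uniformly $\sqrt n$-consistent. Using their subgradient condition to eliminate $y$ gives
$$S(\tau)=n^{-1/2}\sum_i\varrho_b(X_i)\{\tau-\mathbb I(U_i\le\tau)\}+o_p(1).$$
Here $\varrho_b$ is the residual of the population regression of $z$ on $x$ with weight $1/(x^Tb)$.

Put $\sigma^2(b)=\mathbb E\varrho_b^2$. Then $\mathcal T_j\Rightarrow\{\sigma^2(b)/Q_\infty\}\mathcal W_j$, where $\mathcal W_1=(\int_{\tau_a}^{\tau_b}\mathbb B)^2$ and $\mathcal W_2=\int_{\tau_a}^{\tau_b}\mathbb B^2$ for a Brownian bridge $\mathbb B$. The argument also holds conditionally on any design sequence with the stated limiting frequencies.

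*The two scales.* Let the true $\beta_n$ be continuous, with derivative $(\delta,1)$ within $v_n$ of each grid point and derivative $(1,0)$ elsewhere. This law satisfies $H_0$, and the expansion applies to the data with $b=(\delta,1)$.

Between adjacent grid points, the increment of the fit is the spacing times $(1,0)$, plus $O(v_n)+O_p(n^{-1/2})$. The slopes of the interpolated fit thus converge uniformly in probability to $(1,0)$. Hence the expansion applies to the bootstrap samples, conditionally in probability, with $b=(1,0)$.

Let $k_j$ be the upper $\alpha$-quantile of $\mathcal W_j$. The rejection probability tends to
$$\mathbb P\{\mathcal W_j>k_j\,\sigma^2(1,0)/\sigma^2(\delta,1)\}. \tag{A.13}$$

*The variance ratio.* We have $\sigma^2(1,0)\le\mathbb Ez^2\le1$. For $b=(\delta,1)$, the products of probability and weight at the three design points satisfy $p_0\sim1/(2\delta)$, $p_\delta\sim1/(4\delta)$ and $p_1\sim\delta^{3/2}$ as $\delta\to0$.

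The vector $(1-\delta,-1,\delta)$ spans the orthogonal complement of the two design columns. Solving the normal equations shows that the residual at $w=1$ is
$$-\frac{\delta/p_1}{(1-\delta)^2/p_0+1/p_\delta+\delta^2/p_1}\sim-\frac1\delta.$$
Hence $\sigma^2(\delta,1)\ge\{1+o(1)\}\delta^{-1/2}$. Since $\mathcal W_j>0$ almost surely, (A.13) tends to one as $\delta\to0$. The lower limit of the worst-case size is at least (A.13) for every small $\delta$, which proves the proposition. ∎
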